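\documentclass{llncs}
\usepackage{amsmath,amssymb,bm,url}

\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\ve}{\boldsymbol}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Limit Laws for Partial Coverings by Simplices and Knapsack Integrality Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Aliev, Henk and Oertel bounded the largest integrality gap of a generic knapsack problem with positive weights from below by means of the covering constant of a simplex. We study the distribution of the gap over all right-hand sides. It is governed by the proportion $u(\theta)$ of $\R^d$ left uncovered when translates of a simplex of volume $\theta$ are placed at a periodic set of density one. We prove that the limits of these functions as $d\to\infty$ are exactly the Laplace transforms of nonnegative random variables with mean at most one. The same laws describe the normalised gap, near the volume bound and up to a rounding term, for every generic knapsack problem with $d+1$ positive weights. For these problems we also obtain an asymptotically optimal lower bound for the tail in the range $1\le\theta=o(d)$, and we show that the optimal constant in the lower bound for the mean gap is $(d!)^{1/d}-\gamma/e+o(1)$. As a corollary, every lattice covering by $d$-dimensional simplices has density at least $(e^{-\gamma}-o(1))d$.
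\end{abstract}

\section{Introduction}

Let $n\ge 3$ and $d=n-1$. For ${\ve a}\in\Z^n_{>0}$ with $\gcd({\ve a})=1$, ${\ve c}\in\Q^n$ and a positive integer $b$, consider the {\em integer knapsack problem}
\begin{equation}\label{IP}
\min\{{\ve c}^T{\ve x}:\ {\ve a}^T{\ve x}=b,\ {\ve x}\in\Z^n_{\ge0}\}\,.
\end{equation}
When (\ref{IP}) is feasible, its {\em integrality gap} $IG({\ve c},{\ve a},b)$ is the amount by which its value exceeds that of the linear relaxation.

Following Aliev, Henk and Oertel \cite{AHO}, we call such a pair $({\ve a},{\ve c})$ {\em generic} if the relaxation has a unique optimal solution. This solution is $(b/a_\tau){\ve e}_\tau$ for an index $\tau$ independent of $b$. The reduced costs $c_i-c_\tau a_i/a_\tau$, $i\ne\tau$, then form a vector ${\ve l}\in\Q^d_{>0}$. We put
\[
\sigma=(a_\tau l_1\cdots l_d)^{1/d}\,,\qquad \omega=\|{\ve l}\|_1/\sigma\,.
\]
The number $\sigma$ is the natural scale of the gap, and $\omega$ measures the effect of rounding on that scale. Theorem 3 in \cite{AHO} states that
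\begin{equation}\label{AHO_bound}
\max_b IG({\ve c},{\ve a},b)\ge\rho_d\,\sigma-\|{\ve l}\|_1
\end{equation}
for every generic pair, and that the constant is optimal. Here $\rho_d$ is the infimum of the covering radii of the simplex $S=\{{\ve x}\in\R^d_{\ge0}:x_1+\cdots+x_d\le1\}$ with respect to lattices of determinant one. In general dimension, the lower estimate quoted in \cite{AHO} is the volume bound $\rho_d>(d!)^{1/d}$ of Aliev and Gruber \cite{AG}.

The inequality (\ref{AHO_bound}) produces one right-hand side with a large gap. How many must there be? For $\theta\ge0$ let $t_\theta=(d!\,\theta)^{1/d}$, so that $t_\theta S$ has volume $\theta$. Let $U(\theta)$ be the natural density of the set of $b$ with
\[
IG({\ve c},{\ve a},b)>t_\theta\,\sigma-\|{\ve l}\|_1\,.
\]
The density exists because the gap is periodic for large $b$. The volume argument gives $U(\theta)\ge1-\theta$, which is void for $\theta\ge1$.

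We first answer the geometric form of the question. A {\em periodic set of density one} is a union $X\subset\R^d$ of $m$ distinct cosets of a lattice of determinant $m$, for some $m\ge1$. Let $u_X(\theta)$ be the proportion of $\R^d$ that is not covered by $X+t_\theta S$. Throughout the paper, the constants implied by $\ll$ and $O(\cdot)$ are absolute.

\begin{theorem}\label{thm_mixture}
Let $d\ge2$ and $\Theta\ge d$.
\begin{itemize}
\item[(i)] For every periodic set $X\subset\R^d$ of density one there is a random variable $W\ge0$ with $\E W\le1$ such that
\[
\sup_{0\le\theta\le\Theta}\left|u_X(\theta)-\E e^{-\theta W}\right|\ll d^{-1/4}\log\Theta\,.
\]
\item[(ii)] For every random variable $W\ge0$ with $\E W\le1$ and every $\epsilon>0$ there is a periodic set $X\subset\R^d$ of density one for which this supremum is less than $\epsilon$.
\end{itemize}
\end{theorem}

The laws on $[0,\infty)$ with mean at most one form a weakly compact set. Hence their Laplace transforms are exactly the pointwise limits of the functions $u_X$ as $d\to\infty$. In other words, every periodic arrangement of high-dimensional simplices leaves as much space uncovered as a Poisson process with a random intensity. This depends on the shape of the body. For cubes placed at $\Z^d$ the uncovered proportion is $\max(1-\theta,0)$.

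The next theorem transfers this description to knapsack problems. It concerns each individual instance, in contrast with the results of \cite{AHO,MS,Str} on random instances of fixed dimension.

\begin{theorem}\label{thm_knapsack}\hfill
\begin{itemize}
\item[(i)] For every generic pair $({\ve a},{\ve c})$ and every $\Theta\ge d$ there is a random variable $W\ge0$ with $\E W\le1$ such that
\[
\sup_{0\le\theta\le\Theta}\left|U(\theta)-\E e^{-\theta W}\right|\ll d^{-1/4}\log\Theta+\omega\,.
\]
\item[(ii)] There is a sequence of generic pairs, one for each $n$, such that $\omega\to0$ and $U(\theta)\to e^{-\theta}$ for every $\theta\ge0$.
\end{itemize}
\end{theorem}

We do not determine which other laws of $W$ arise from knapsack problems, since the sets in Theorem \ref{thm_mixture} (ii) need not be lattices. Part (i) already shows that the gap has no sharper threshold than in part (ii), and that optimality at a single value of $\theta$ forces the whole distribution.

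\begin{corollary}\label{coro_rigid}
Consider a sequence of generic pairs with $n\to\infty$ and $\omega\to0$.
\begin{itemize}
\item[(i)] For fixed $\theta>0$ and $r\ge1$ we have $U(r\theta)\ge U(\theta)^r-o(1)$.
\item[(ii)] If $U(\theta_0)\le e^{-\theta_0}+o(1)$ for one fixed $\theta_0>0$, then $U(\theta)\to e^{-\theta}$ for every $\theta\ge0$.
\end{itemize}
\end{corollary}

The exponential law remains extremal far into the tail. For this lower bound no assumption on $\omega$ is needed.

\begin{theorem}\label{thm_tail}\hfill
\begin{itemize}
\item[(i)] There are absolute constants $c_0,C_0>0$ such that, whenever $\theta\ge1$ and $\eta=(\theta+\log d)/d\le c_0$, every generic pair satisfies
\[
U(\theta)\ge\exp\left(-\theta\left(1+C_0\sqrt{\eta}\,\log(1/\eta)\right)\right).
\]
The same bound holds for $u_X(\theta)$, for every periodic set $X$ of density one.
\item[(ii)] For $d$ large and any $\theta\in[1,d/10]$ there is a generic pair with $U(\theta)\le2e^{-\theta}$.
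\end{itemize}
\end{theorem}

Thus the infimum of $U(\theta)$ over generic pairs is $e^{-(1+o(1))\theta}$ for $1\le\theta=o(d)$.

We turn to the analogue of (\ref{AHO_bound}) for the {\em mean gap} $\overline{IG}({\ve c},{\ve a})$, the average of $IG({\ve c},{\ve a},b)$ over a period of large values of $b$. Put
\[
D_X({\ve x})=\min\{t\ge0:{\ve x}\in X+tS\}\,.
\]
The supremum of $D_X$ is the covering radius. Let $\bar\mu(X)$ be the mean value of $D_X$, and let $\bar\rho_d$ be the infimum of $\bar\mu(\Lambda)$ over lattices $\Lambda\subset\R^d$ of determinant one. As usual, $\gamma$ denotes Euler's constant.

\begin{theorem}\label{thm_mean}\hfill
\begin{itemize}
\item[(i)] Every generic pair satisfies
\[
\overline{IG}({\ve c},{\ve a})\ge\bar\rho_d\,\sigma-\tfrac12\|{\ve l}\|_1\,,
\]
and for no $d$ can $\bar\rho_d$ be replaced by a larger number.
\item[(ii)] We have
\[
\bar\rho_d=(d!)^{1/d}-\frac{\gamma}{e}+O\left(\frac{\log^2d}{d}\right).
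\]
\end{itemize}
\end{theorem}

The substance of Theorem \ref{thm_mean} is the lower bound in part (ii). The volume argument, which for loop networks goes back to Wong and Coppersmith \cite{WC}, gives
\[
\bar\rho_d\ge\frac{d}{d+1}(d!)^{1/d}=(d!)^{1/d}-\frac1e+o(1)\,.
\]
The upper bound comes from a mean value theorem of Rogers \cite{Rogers} for random lattices. Theorem \ref{thm_mean} closes the gap between the two. For Euclidean balls, the comparison of random lattices with the volume bound is studied by Ordentlich \cite{Ord}.

\begin{corollary}\label{coro_genus}
Let ${\ve a}\in\Z^n_{>0}$, $n\ge3$, and $\gcd({\ve a})=1$. The number of positive integers $b$ for which (\ref{IP}) is infeasible is at least
\[
\bar\rho_{n-1}(a_1\cdots a_n)^{1/(n-1)}-\tfrac12(\|{\ve a}\|_1-1)\,,
\]
and the constant $\bar\rho_{n-1}$ is optimal.
\end{corollary}

Our last result returns to the constant in (\ref{AHO_bound}). Note that $\rho_d^d/d!$ is the lattice covering density of the simplex.

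\begin{corollary}\label{coro_covering}
We have $\rho_d\ge(d+1)^{1/d}\bar\rho_d$. Consequently,
\[
\rho_d^d/d!\ge e^{-\gamma}d-O(\log^2d)\,.
\]
\end{corollary}

Improvements of the volume bound for $\rho_d$ were found by Xue and Zong \cite{XZ} and by Fu, Xue and Zong \cite{FXZ}, and Xue \cite{Xue} has recently obtained $\rho_3^3=250/21$. Lower bounds for coverings by simplices are also the subject of the preprint \cite{Simplex}. We have not been able to compare its bound with ours, and we claim no priority for the linear order of growth. In the other direction, $\rho_d^d/d!\ll d\log d$ by \cite{OpenAI}, which sharpens a bound of Li and Liu \cite{LL}. We do not close this logarithmic gap.

For ${\ve c}=(1,\ldots,1)^T-2{\ve e}_\tau$, the gap is the $\ell_1$-distance from the vertex $(b/a_\tau){\ve e}_\tau$ of the knapsack polyhedron to its nearest feasible lattice point. So the lower bounds above, and Theorem \ref{thm_knapsack} (i), apply to that distance as well.

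Our proofs take a simplex that contains many points and move its facets inwards at random. Trimming a randomly placed body until it is empty is an idea used by Bukh and Chao \cite{BC} for axis-parallel boxes, and the proof of Corollary \ref{coro_covering} is close to it in spirit. If the points were removed independently, Theorem \ref{thm_mixture} (i) would reflect the classical fact that limits of thinned point processes are Poisson processes with random intensity (see Kallenberg \cite{Kal}, and Ruzmaikina and Aizenman \cite{RA} for a related characterisation). Here the removals may be strongly dependent. We handle this with a complete monotonicity property of random subsets, Lemma \ref{lemma_cm}, which we have not seen in the literature.

\section{Partial coverings and group relaxations}

Inequalities between vectors are understood coordinatewise. In what follows $X\subset\R^d$ is a periodic set of density one, and ${\ve x}$ is uniformly distributed modulo its period lattice. We write
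\[
\varphi(t)=\varphi_X(t)=\PP(D_X({\ve x})>t)\,,\qquad t\in\R\,.
\]
Thus $u_X(\theta)=\varphi(t_\theta)$ and $\bar\mu(X)=\int_0^\infty\varphi(t)\,{\rm d}t$.

\begin{lemma}\label{lemma_lip}
We have $u_X(\theta)\ge1-\theta$ for $\theta\ge0$, and $|\varphi(t)-\varphi(t')|\le e|t-t'|$ for all real $t,t'$.
\end{lemma}

\begin{proof}
Order $X$ by the sum of the coordinates, breaking ties lexicographically. Let ${\ve y}({\ve x})$ be the largest ${\ve y}\in X$ with ${\ve y}\le{\ve x}$. Then $D_X({\ve x})=\|{\ve x}-{\ve y}({\ve x})\|_1$. Choose representatives ${\ve y}_1,\ldots,{\ve y}_m$ of the cosets that form $X$, and put
\[
C_j=\{{\ve z}\ge{\ve 0}:{\ve y}({\ve y}_j+{\ve z})={\ve y}_j\}\,.
\]
The sets ${\ve y}_j+C_j$ together form a fundamental domain of the period lattice. Hence, for $t\ge0$,
\[
g(t):=1-\varphi(t)=\frac1m\sum_{j=1}^m\vol(C_j\cap tS)\le\frac{t^d}{d!}\,.
\]
This is the first claim. It also gives $g(t)\le g(t)^{1/d}\le et/d$.

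If ${\ve z}\in C_j$ and ${\ve 0}\le{\ve z}'\le{\ve z}$, then ${\ve z}'\in C_j$. So $C_j$ is star-shaped and $g(t)/t^d$ is nonincreasing. For $0\le t<t'$ we obtain
\[
0\le g(t')-g(t)\le g(t')\left(1-(t/t')^d\right)\le\frac{d\,g(t')}{t'}(t'-t)\le e(t'-t)\,.
\]
Finally, $\varphi(t)=1$ for $t\le0$.
\qed
\end{proof}

For $t>0$ let $\Sigma_t=\{{\ve z}\in\R^n_{\ge0}:z_1+\cdots+z_n=t\}$. We record the points of $X$ in ${\ve x}-tS$ by their slacks in the $n$ facet inequalities:
\[
Z({\ve x},t)=\{({\ve x}-{\ve y},\,t-\|{\ve x}-{\ve y}\|_1):\ {\ve y}\in X,\ {\ve x}-{\ve y}\in tS\}\subset\Sigma_t\,.
\]

\begin{lemma}\label{lemma_facets}
Let ${\ve\zeta}$ be uniformly distributed on $\Sigma_t$.
\begin{itemize}
\item[(i)] For measurable $f\ge0$ we have $\E\sum_{{\ve z}\in Z({\ve x},t)}f({\ve z})=(t^d/d!)\,\E f({\ve\zeta})$.
\item[(ii)] For every ${\ve w}\in\R^n_{\ge0}$, the probability that no ${\ve z}\in Z({\ve x},t)$ satisfies ${\ve z}\ge{\ve w}$ is $\varphi(t-\|{\ve w}\|_1)$.
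\end{itemize}
\end{lemma}

\begin{proof}
Since $X$ has density one, unfolding the sum over the period lattice turns the expectation in (i) into an integral over $tS$. For (ii) put ${\ve x}'={\ve x}-(w_1,\ldots,w_d)^T$. A point ${\ve y}\in X$ gives a slack vector ${\ve z}\ge{\ve w}$ precisely when ${\ve y}\le{\ve x}'$ and $\|{\ve x}'-{\ve y}\|_1\le t-\|{\ve w}\|_1$. The event in question is therefore $D_X({\ve x}')>t-\|{\ve w}\|_1$, and ${\ve x}'$ is uniformly distributed.
\qed
\end{proof}

Let $E_1,\ldots,E_n$ be independent exponential variables with mean one, and let $G$ be their sum. We will use the standard facts that ${\ve\zeta}$ has the law of $(t/G)(E_1,\ldots,E_n)$ and that
\begin{equation}\label{gamma_tail}
\PP(|G-n|>rn)\le2e^{-nr^2/4}\,,\qquad 0<r\le1\,.
\end{equation}

Now let $({\ve a},{\ve c})$ be generic, with the variables numbered so that $\tau=n$. The lattice
\[
\Lambda_{\ve a}=\{{\ve y}\in\Z^d:a_1y_1+\cdots+a_dy_d\equiv0\bmod a_n\}
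\]
has determinant $a_n$. With $A=\sigma^{-1}\mathrm{diag}(l_1,\ldots,l_d)$, the lattice $\Lambda({\ve a},{\ve c})=A\Lambda_{\ve a}$ has determinant one. The next lemma combines Gomory's group relaxation \cite{Gomory} with the passage from discrete to continuous coverings used by Kannan \cite{Kannan} and Aliev \cite{lpg}.

\begin{lemma}\label{lemma_transfer}
For $\Lambda=\Lambda({\ve a},{\ve c})$ and $\theta\ge0$ we have
\[
u_\Lambda(\theta)\le U(\theta)\le u_\Lambda(\theta)+e\omega\,,\qquad
\overline{IG}({\ve c},{\ve a})=\bar\mu(\Lambda)\,\sigma-\tfrac12\|{\ve l}\|_1\,.
\]
\end{lemma}

\begin{proof}
The congruence $a_1r_1+\cdots+a_dr_d\equiv b\bmod a_n$ matches the residues of $b$ bijectively with the classes ${\ve r}\in\Z^d/\Lambda_{\ve a}$. Put
\[
m({\ve r})=\min\{{\ve l}^T{\ve z}:{\ve z}\in{\ve r}+\Lambda_{\ve a},\ {\ve z}\ge{\ve 0}\}\,.
\]
On the feasible set of (\ref{IP}) the objective equals $c_nb/a_n+l_1x_1+\cdots+l_dx_d$. For large $b$, a fixed minimiser in the definition of $m({\ve r})$ extends to a feasible solution of (\ref{IP}). Hence $IG({\ve c},{\ve a},b)=m({\ve r})$ for all large $b$.

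For ${\ve v}\in[0,1)^d$, an integer vector ${\ve y}$ satisfies ${\ve y}\le{\ve r}+{\ve v}$ if and only if ${\ve y}\le{\ve r}$. Therefore
\[
\sigma D_\Lambda(A({\ve r}+{\ve v}))=m({\ve r})+{\ve l}^T{\ve v}\,.
\]
If ${\ve r}$ and ${\ve v}$ are uniform and independent, then $A({\ve r}+{\ve v})$ is uniform modulo $\Lambda$. Taking expectations gives the formula for the mean gap. Since $0\le{\ve l}^T{\ve v}\le\|{\ve l}\|_1$, we also get $\varphi_\Lambda(t_\theta)\le U(\theta)\le\varphi_\Lambda(t_\theta-\omega)$. It remains to apply Lemma \ref{lemma_lip}.
\qed
\end{proof}

Conversely, every lattice can be approximated by lattices of knapsack problems. Statements of this kind are known, see Paz and Schnorr \cite{PS} and \cite{AG}. We include a proof of the version that we need.

\begin{lemma}\label{lemma_approx}
Let $\Lambda\subset\R^d$ be a lattice of determinant one. There is a sequence of generic pairs $({\ve a},{\ve c})$ with ${\ve c}=(a_1,\ldots,a_d,0)^T$ along which $\omega\to0$, $\bar\mu(\Lambda({\ve a},{\ve c}))\to\bar\mu(\Lambda)$, and $U(\theta)\to u_\Lambda(\theta)$ for every $\theta\ge0$.
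\end{lemma}

\begin{proof}
We first check continuity. Let $B_j\to B$ be basis matrices of lattices of determinant one. A fixed multiple of $S$ contains a translate of each $B_j[0,1]^d$, so the functions $D_{B_j\Z^d}$ are uniformly bounded. Hence, for ${\ve v}\in[0,1)^d$, only a fixed finite set of vectors ${\ve k}$ matters in
\[
D_{B_j\Z^d}(B_j{\ve v})=\min\{\|B_j({\ve v}-{\ve k})\|_1:{\ve k}\in\Z^d,\ B_j({\ve v}-{\ve k})\ge{\ve 0}\}\,.
\]
For almost all ${\ve v}$, no vector $B({\ve v}-{\ve k})$ has a zero coordinate, and then these minima converge to $D_{B\Z^d}(B{\ve v})$. So the means converge. The distribution functions converge at every point, since the limiting one is continuous.

By Lemma \ref{lemma_transfer}, it now suffices to find pairs with $\omega\to0$ such that suitable bases of $\Lambda({\ve a},{\ve c})$ converge to a basis of $\Lambda$. As rational matrices are dense, we may assume that $\Lambda$ is a multiple of a sublattice of $\Z^d$. Choose a basis of this sublattice with ${\ve b}_i\in\mathrm{span}({\ve e}_1,\ldots,{\ve e}_i)$. For a large integer $q$ let $\Gamma_q$ be the lattice with basis
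\[
q{\ve b}_1+{\ve e}_2\,,\ \ldots\,,\ q{\ve b}_{d-1}+{\ve e}_d\,,\ q{\ve b}_d\,.
\]
Modulo $\Gamma_q$, each ${\ve e}_{i+1}$ is an integer combination of ${\ve e}_1,\ldots,{\ve e}_i$. Thus $\Z^d/\Gamma_q$ is generated by ${\ve e}_1$. Put $a_n=\det\Gamma_q$, and for $i\le d$ choose $a_i\in[qa_n,(q+1)a_n)$ with ${\ve e}_i\equiv a_i{\ve e}_1$ modulo $\Gamma_q$. Then $\gcd(a_1,a_n)=1$ and $\Lambda_{\ve a}=\Gamma_q$.

The pair $({\ve a},{\ve c})$ is generic, with $\tau=n$ and $l_i=a_i$. As $q\to\infty$, we have $l_i/(qa_n)\to1$. Hence the bases converge as required, and $\omega\sim d\,a_n^{-1/d}\to0$.
\qed
\end{proof}

Our extremal examples come from the following theorem of Rogers \cite{Rogers}, in the form given by Ordentlich, Regev and Weiss.

\begin{proposition}[Theorem 2.3 in \cite{ORW}]
Let $\eta_d=\frac d4\log\frac{27}{16}-3\log d$, and let $J\subset\R^d$ be a Borel set of volume $V\le\eta_d$. If $\Lambda$ is a Haar--Siegel random lattice of determinant one, then the expected proportion of $\R^d$ not covered by $\Lambda+J$ is $e^{-V}+O(e^{-\eta_d})$.
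\end{proposition}

Since $\frac14\log\frac{27}{16}>\frac18$, it follows that for $d$ large
\begin{equation}\label{Rogers}
\E_\Lambda\, u_\Lambda(\theta)\le e^{-\theta}+e^{-d/8}\,,\qquad0\le\theta\le d/10\,.
\end{equation}

\section{Proof of Theorem \ref{thm_mixture}}

We begin with the combinatorial lemma. Let $K>0$, and let $\HH$ be a family of subsets of a finite set $\Omega$, each of size at most $K$. For $0<s\le1$ let $R\subset\Omega$ contain each element independently with probability $p=s^{1/K}$. Put
\[
\Phi_\HH(s)=\PP(R\text{ contains no member of }\HH)\,.
\]

\begin{lemma}\label{lemma_cm}
There are numbers $q_0,q_1,\ldots\ge0$ such that
\[
\Phi_\HH(s)=\sum_{m\ge0}q_m(1-s)^m\,,\qquad0<s\le1\,.
\]
If $\emptyset\notin\HH$, then $\sum_mq_m=1$.
\end{lemma}

\begin{proof}
The function $\Phi_\HH$ is a polynomial in $s^{1/K}$. It therefore has a power series in $1-s$ that converges for $|1-s|<1$. We show by induction on $|\Omega|$ that the coefficients are nonnegative. If $\Omega=\emptyset$, then $\Phi_\HH$ is the constant $0$ or $1$.

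Write $\HH=\{I_1,\ldots,I_N\}$. Call $i\in\Omega$ {\em pivotal} if $R\cup\{i\}$ contains a member of $\HH$ and $R\setminus\{i\}$ does not. Differentiating with respect to the probability of each element gives the Margulis--Russo formula (see \cite{Russo})
\[
-\frac{{\rm d}\Phi_\HH}{{\rm d}p}=\sum_{i\in\Omega}\PP(i\text{ is pivotal})\,.
\]
Split the event that $i$ is pivotal according to the least $j$ with $I_j\subset R\cup\{i\}$. Necessarily $i\in I_j$. For given $j$ and $i\in I_j$, this part of the event occurs if and only if $I_j\setminus\{i\}\subset R$ and $R\setminus I_j$ contains no member of
\[
\HH_{ij}=\{I_k\setminus I_j:\ k<j\ \text{ or }\ i\notin I_k\}\,.
\]
These two conditions are independent, and the first has probability $p^{|I_j|-1}$. Since ${\rm d}p/{\rm d}s=p/(Ks)$, we obtain
\begin{equation}\label{recursion}
-\Phi_\HH'(s)=\frac1K\sum_{j=1}^N\sum_{i\in I_j}s^{-(1-|I_j|/K)}\,\Phi_{\HH_{ij}}(s)\,.
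\end{equation}
Each $\HH_{ij}$ consists of sets of size at most $K$ in the smaller ground set $\Omega\setminus I_j$, so the inductive hypothesis applies to it. Moreover $\alpha=1-|I_j|/K\ge0$, and therefore
\[
s^{-\alpha}=\sum_{m\ge0}\frac{\alpha(\alpha+1)\cdots(\alpha+m-1)}{m!}(1-s)^m
\]
has nonnegative coefficients. By (\ref{recursion}), $q_m\ge0$ for $m\ge1$. Also $q_0=\Phi_\HH(1)\ge0$.

If $\emptyset\notin\HH$, then $\Phi_\HH(s)\to1$ as $s\to0$. Monotone convergence gives $\sum_mq_m=1$.
\qed
\end{proof}

In our application the members of $\HH$ are the sets of facets close to the individual points. The next lemma shows that these sets have nearly equal sizes. For $h>0$ and ${\ve z}\in\Sigma_t$ put
\[
I({\ve z})=\{i:z_i<ht/d\}\,.
\]

\begin{lemma}\label{lemma_sizes}
There is an absolute constant $c_1>0$ such that, for $8/d\le\delta\le1$, $0<h\le\delta/2$ and ${\ve\zeta}$ uniform on $\Sigma_t$,
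\[
\PP\left(\bigl||I({\ve\zeta})|-hd\bigr|>\delta hd\right)\le4e^{-c_1\delta^2hd}\,.
\]
\end{lemma}

\begin{proof}
We may take $I({\ve\zeta})=\{i:E_i<hG/d\}$. If $|G-d|>\delta d/4$, then $|G-n|>\delta n/16$. By (\ref{gamma_tail}), this has probability at most $2e^{-\delta^2n/1024}$. Otherwise $|I({\ve\zeta})|$ lies between the binomial variables $N_\pm=\#\{i:E_i<h(1\pm\delta/4)\}$. Their means satisfy
\begin{align*}
\E N_+&\le hn(1+\delta/4)\le hd(1+\delta/2)\,,\\
\E N_-&\ge hd(1-\delta/4)(1-h/2)\ge hd(1-\delta/2)\,.
\end{align*}
By Chernoff's bound, each of the events $N_+>hd(1+\delta)$ and $N_-<hd(1-\delta)$ has probability at most $e^{-c_1\delta^2hd}$ if $c_1$ is small enough.
\qed
\end{proof}

We now prove part (i). Fix $C_1\ge8$ with $c_1C_1^2\ge3$, and put
\[
L=\log\Theta\,,\qquad\epsilon=Ld^{-1/4}\,.
\]
If $\epsilon>1/C_1$, the claim holds with $W=1$. So assume that $\epsilon\le1/C_1$. This forces $d>900$ and hence $L>6$. Put
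\[
\delta=C_1d^{-1/4}\,,\qquad h=Ld^{-1/2}\,,\qquad K=(1+\delta)hd\,,\qquad t=t_{\Theta^2}\,.
\]
Then $\delta L=C_1\epsilon\le1$, $hL=\epsilon^2$, $1/\Theta\ll\epsilon$ and $t\ll d$. The hypotheses of Lemma \ref{lemma_sizes} hold, and its bound is at most $4\Theta^{-3}$.

Call ${\ve z}\in\Sigma_t$ {\em regular} if $(1-\delta)hd\le|I({\ve z})|\le K$, and let
\[
\HH({\ve x})=\{I({\ve z}):{\ve z}\in Z({\ve x},t)\text{ is regular}\}\,.
\]
This is a family of nonempty subsets of $\Omega=\{1,\ldots,n\}$, and it takes finitely many values. Averaging the coefficients in Lemma \ref{lemma_cm} over ${\ve x}$, we obtain a random variable $M$ with values in $\Z_{\ge0}$ such that
\[
\E\,\Phi_{\HH({\ve x})}(s)=\E(1-s)^M\qquad\text{for all }0<s\le1\,.
\]

Choose $R$ as above, independently of ${\ve x}$. Set $w_i=0$ for $i\in R$ and $w_i=ht/d$ for $i\notin R$. Then ${\ve z}\ge{\ve w}$ if and only if $I({\ve z})\subset R$. By Lemma \ref{lemma_facets} (i), the probability that $Z({\ve x},t)$ contains an irregular vector is at most $\Theta^2\cdot4\Theta^{-3}$. Hence Lemma \ref{lemma_facets} (ii) gives
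\begin{equation}\label{smoothed}
\left|\E\,\varphi\bigl(t(1-hB/d)\bigr)-\E(1-s)^M\right|\le4/\Theta\,,
\end{equation}
where $B=n-|R|$ is binomial with parameters $n$ and $1-s^{1/K}$.

Let $1/\Theta\le\theta\le\Theta$, and take $s=\theta/\Theta^2=e^{-\ell}$. Then $L\le\ell\le3L$ and $\ell/K\ll d^{-1/2}$. Consequently,
\[
\E(hB)=hn(1-e^{-\ell/K})=\ell+O(\epsilon)\,,\qquad\mathrm{Var}(hB)\le h\,\E(hB)\ll\epsilon^2\,,
\]
and so $\E|hB-\ell|\ll\epsilon$. Since $t_\theta=te^{-\ell/d}$, Lemma \ref{lemma_lip} yields
\[
\left|\E\,\varphi\bigl(t(1-hB/d)\bigr)-u_X(\theta)\right|\le\frac{et}{d}\left(\E|hB-\ell|+\frac{\ell^2}{d}\right)\ll\epsilon\,.
\]
For every integer $m\ge0$ we have $0\le e^{-sm}-(1-s)^m\le ms^2e^{-sm}\le s\le1/\Theta$. Together with (\ref{smoothed}), this shows that $W_0=M/\Theta^2$ satisfies
\begin{equation}\label{almost}
\left|u_X(\theta)-\E e^{-\theta W_0}\right|\ll\epsilon\,,\qquad1/\Theta\le\theta\le\Theta\,.
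\end{equation}

It remains to adjust the mean. By the union bound and regularity,
\[
1-\Phi_{\HH({\ve x})}(s)\le|Z({\ve x},t)|\,s^{(1-\delta)/(1+\delta)}\le|Z({\ve x},t)|\,s^{1-2\delta}\,.
\]
Taking $s=\Theta^{-3}$ and using $\E|Z({\ve x},t)|=\Theta^2$, we get
\begin{equation}\label{first_moment}
\E\left(1-e^{-W_0/\Theta}\right)\le1-\E(1-s)^M\le e^{6\delta L}/\Theta\,.
\end{equation}
Therefore
\[
W=e^{-6\delta L}\,\Theta\left(1-e^{-W_0/\Theta}\right)
\]
has mean at most one. If $W_0=0$, then $W=0$. Otherwise the inequalities $1\le y/(1-e^{-y})\le e^y$, valid for $y>0$, give $0\le\log(W_0/W)\le6\delta L+W_0/\Theta$. The function $y\mapsto\exp(-\theta e^y)$ is $1$-Lipschitz and takes values in $[0,1]$. Hence
\[
\left|e^{-\theta W}-e^{-\theta W_0}\right|\le6\delta L+\min(1,W_0/\Theta)\le6\delta L+2\left(1-e^{-W_0/\Theta}\right).
\]
By (\ref{first_moment}), the right-hand side has mean $O(\epsilon)$. Thus (\ref{almost}) holds with $W$ in place of $W_0$. For $\theta<1/\Theta$, both $u_X(\theta)$ and $\E e^{-\theta W}$ lie in $[1-\theta,1]$. Part (i) follows.

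To prove part (ii), we may assume that $W$ is bounded and has mean exactly one. Indeed, let $W_j$ equal $\min(W,j)$ with probability $1-1/j$, and otherwise the constant that makes $\E W_j=1$. The Laplace transforms of $W_j$ converge to that of $W$ uniformly on $[0,\Theta]$.

Let $f$ be a bounded nondecreasing function on $[0,1)$ whose value at a uniform point has the law of $W$. For a large integer $N$, choose $N^d$ independent points of $[0,N)^d$ with probability density $N^{-d}f(y_1/N)$. Let $X$ be the union of their cosets modulo $N\Z^d$. Almost surely $X$ has density one.

Fix $\theta$. For almost every ${\ve v}\in[0,1)^d$, the probability that $N{\ve v}\notin X+t_\theta S$ is
\[
\left(1-\frac{\theta f(v_1)+o(1)}{N^d}\right)^{N^d}\longrightarrow e^{-\theta f(v_1)}\qquad(N\to\infty)\,.
\]
For ${\ve v}\ne{\ve v}'$, the simplices $N{\ve v}-t_\theta S$ and $N{\ve v}'-t_\theta S$ are disjoint modulo $N\Z^d$ when $N$ is large. So for almost all pairs the probability that both points are uncovered tends to the product of the two limits. By bounded convergence, the mean of $u_X(\theta)$ tends to $\E e^{-\theta W}$ and its variance tends to zero. We apply this to the points of a fine finite partition of $[0,\Theta]$. Since $u_X$ is monotone and the Laplace transform is continuous, part (ii) follows.

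\section{Proofs of Theorem \ref{thm_knapsack} and Corollary \ref{coro_rigid}}

Part (i) of Theorem \ref{thm_knapsack} is Theorem \ref{thm_mixture} (i) for $X=\Lambda({\ve a},{\ve c})$, combined with Lemma \ref{lemma_transfer}.

For the corollary take $\Theta=d$. Along the given sequence we obtain variables $W_j\ge0$ with $\E W_j\le1$ and $U(\theta)=\E e^{-\theta W_j}+o(1)$ for each fixed $\theta$. Part (i) is then Jensen's inequality $\E e^{-r\theta W_j}\ge(\E e^{-\theta W_j})^r$.

For part (ii), every subsequence has a further subsequence along which $W_j$ converges in law to some $W\ge0$ with $\E W\le1$. The assumption gives
\[
e^{-\theta_0}\le e^{-\theta_0\E W}\le\E e^{-\theta_0W}\le e^{-\theta_0}\,.
\]
By strict convexity $W=1$ almost surely. Hence $U(\theta)\to e^{-\theta}$ along the whole sequence.

Finally, by (\ref{Rogers}) there is, for each large $d$, a lattice $\Lambda$ of determinant one with $u_\Lambda(1)\le e^{-1}+e^{-d/8}$. Lemma \ref{lemma_approx} turns it into a generic pair with $\omega\le1/n$ and $U(1)\le u_\Lambda(1)+1/n$. Corollary \ref{coro_rigid} (ii) now gives Theorem \ref{thm_knapsack} (ii).

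\section{Proof of Theorem \ref{thm_tail}}

To reach small probabilities we move all facets, by independent exponential amounts. We use Harris' inequality \cite{Harris} (see \cite{EPW} for general distributions): for finitely many increasing events determined by independent real random variables, the probability of the intersection is at least the product of the probabilities.

\begin{lemma}\label{lemma_harris}
Let $1\le\lambda\le n$ and
\[
\kappa=\exp\left(-\lambda+\frac{\lambda^2}{2n}+\left(\frac23\right)^{\lambda-1}\right).
\]
Then, for every periodic set of density one and every $t>0$,
\[
\E\,\varphi\left(t\left(1-\frac{\lambda G}{nd}\right)\right)\ge\exp\left(-\kappa\,\frac{t^d}{d!}\right).
\]
\end{lemma}

\begin{proof}
Put $\beta=\lambda/n$ and ${\ve w}=(\beta t/d)(E_1,\ldots,E_n)$, chosen independently of ${\ve x}$. Let $p({\ve z})=\PP({\ve w}\le{\ve z})$. The events $\{{\ve w}\not\le{\ve z}\}$ are increasing. By Lemma \ref{lemma_facets} and the inequalities of Harris and Jensen,
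\[
\E\,\varphi(t-\|{\ve w}\|_1)\ge\E\prod_{{\ve z}\in Z({\ve x},t)}(1-p({\ve z}))
\ge\exp\Bigl(-\frac{t^d}{d!}\sum_{j\ge1}\frac{\E\,p({\ve\zeta})^j}{j}\Bigr).
\]

Let ${\ve w}^{(j)}$ be the coordinatewise maximum of $j$ independent copies of ${\ve w}$. The maximum of $j$ independent exponential variables with mean one is distributed as a sum of independent exponential variables with means $1,1/2,\ldots,1/j$. Therefore
\begin{align*}
\E\,p({\ve\zeta})^j=\PP({\ve w}^{(j)}\le{\ve\zeta})&=\E\max\left(1-\|{\ve w}^{(j)}\|_1/t,\,0\right)^d\\
&\le\E e^{-d\|{\ve w}^{(j)}\|_1/t}=\prod_{k=1}^j(1+\beta/k)^{-n}\,.
\end{align*}
As $\beta\le1$, we have $1+\beta/k\ge(1+1/k)^\beta$. Using this for $k\ge2$, we find
\[
\sum_{j\ge1}\frac{\E\,p({\ve\zeta})^j}{j}\le(1+\beta)^{-n}\Bigl(1+\sum_{j\ge2}\frac1j\Bigl(\frac2{j+1}\Bigr)^{\lambda}\Bigr)
\le(1+\beta)^{-n}\Bigl(1+\Bigl(\frac23\Bigr)^{\lambda-1}\Bigr),
\]
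because $\sum_{j\ge2}2/(j(j+1))=1$. The last expression is at most $\kappa$.
\qed
\end{proof}

By Lemma \ref{lemma_transfer}, it suffices to prove part (i) for $u_X$. Put $\lambda=2\log(1/\eta)$ and $r=4\sqrt\eta$. Since $1/d\le\eta\le c_0$, for small $c_0$ we have $1\le\lambda\le2\log d\le n$, $r\le1$ and $\lambda(1+r)/d\le4\eta\le1/2$. Define $t$ by
\[
t\left(1-\lambda(1+r)/d\right)=t_\theta\,.
\]
When $G\le(1+r)n$, the argument of $\varphi$ in Lemma \ref{lemma_harris} is at least $t_\theta$. By (\ref{gamma_tail}), the opposite event has probability at most $2e^{-4\eta d}=2d^{-4}e^{-4\theta}$. Hence
\begin{equation}\label{tail_step}
u_X(\theta)\ge\exp(-\kappa t^d/d!)-2d^{-4}e^{-4\theta}\,.
\end{equation}
We have $(2/3)^\lambda\le\sqrt\eta$ and $\lambda^2/d\le2\lambda\eta$. Thus
\[
\frac{\kappa t^d}{d!}=\theta\exp\left(\lambda r+O(\lambda^2/d)+O(\sqrt\eta)\right)=\theta\left(1+O\left(\sqrt\eta\,\log(1/\eta)\right)\right).
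\]
For small $c_0$ this is at most $2\theta$. The second term in (\ref{tail_step}) is then at most $d^{-4}$ times the first, and the resulting factor $1-d^{-4}$ is absorbed by increasing $C_0$. This proves part (i).

For part (ii), the estimate (\ref{Rogers}) gives a lattice with $u_\Lambda(\theta)\le e^{-\theta}+e^{-d/8}<2e^{-\theta}$. Now apply Lemma \ref{lemma_approx}.

\section{Proof of Theorem \ref{thm_mean}}

Part (i) follows from Lemmas \ref{lemma_transfer} and \ref{lemma_approx}. For part (ii) we may assume that $d$ is large. Put
\[
P_d=\int_0^\infty e^{-t^d/d!}\,{\rm d}t=(d!)^{1/d}\,\Gamma(1+1/d)\,.
\]
Since $(d!)^{1/d}=d/e+O(\log d)$ and $\Gamma(1+1/d)=1-\gamma/d+O(d^{-2})$, we have $P_d=(d!)^{1/d}-\gamma/e+O(d^{-1}\log d)$. So it suffices to show that $\bar\rho_d=P_d+O(d^{-1}\log^2d)$.

For the lower bound, let $X$ be any periodic set of density one. Apply Lemma \ref{lemma_harris} with $\lambda=3\log d$, so that $(2/3)^\lambda\le1/d$, and put
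\[
T=(d!/\kappa)^{1/d}=(d!)^{1/d}\left(1+\lambda/d+O(\lambda^2/d^2)\right).
\]
We integrate the inequality of the lemma over $0<t<2T$. The right-hand side contributes
\[
T\int_0^2e^{-v^d}\,{\rm d}v\ge T\left(\Gamma(1+1/d)-e^{-d}\right).
\]
On the left-hand side write $Y=\lambda G/(nd)$, so that $\E Y=\lambda/d$. If $G\le2n$, then $Y\le2\lambda/d$ and
\[
\int_0^{2T}\varphi(t(1-Y))\,{\rm d}t\le\frac{\bar\mu(X)}{1-Y}=\bar\mu(X)\left(1+Y+O(\lambda^2/d^2)\right).
\]
If $G>2n$, the integral is at most $2T$. By (\ref{gamma_tail}), this case has probability at most $2e^{-n/4}$. Altogether,
\[
\bar\mu(X)\left(1+\lambda/d+O(\lambda^2/d^2)\right)\ge T\left(\Gamma(1+1/d)-e^{-d}-4e^{-n/4}\right).
\]
The terms $\lambda/d$ cancel, and we arrive at
\begin{equation}\label{mean_lower}
\bar\mu(X)\ge P_d\left(1-O(d^{-2}\log^2d)\right).
\end{equation}

For the upper bound put $t_*=t_{d/10}$ and
\[
\Psi(\Lambda)=\int_0^{t_*}\varphi_\Lambda(t)\,{\rm d}t+t_*\varphi_\Lambda(t_*)\,.
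\]
By (\ref{Rogers}), some lattice $\Lambda$ of determinant one satisfies $\Psi(\Lambda)\le P_d+3t_*e^{-d/10}$. This is less than $t_*$, because $P_d\le(d!)^{1/d}\le t_*-e^{-1}\log(d/10)$ and $t_*\ll d$. On the other hand, $\Psi(\Lambda)\ge2t_*\varphi_\Lambda(t_*)$ by monotonicity. Hence $\varphi_\Lambda(t_*)<1/2$.

We finish with a standard doubling argument (cf.\ Lemma 2.5 in \cite{ORW}). The image $J$ of $t_*S$ in $\R^d/\Lambda$ has measure greater than $1/2$, so it meets ${\ve x}-J$ for every ${\ve x}$. Thus $\Lambda+2t_*S=\R^d$, and
\[
\bar\mu(\Lambda)=\int_0^{2t_*}\varphi_\Lambda(t)\,{\rm d}t\le\Psi(\Lambda)\le P_d+O(de^{-d/10})\,.
\]
Together with (\ref{mean_lower}), this gives part (ii).

\section{Proof of Corollary \ref{coro_genus}}

Take ${\ve c}=(a_1,\ldots,a_d,0)^T$, so that $\sigma=(a_1\cdots a_n)^{1/d}$. For $0\le j<a_n$ let $b_j$ be the least nonnegative integer combination of $a_1,\ldots,a_d$ that is congruent to $j$ modulo $a_n$. In this residue class the gap equals $b_j$ for all large $b$, and exactly $(b_j-j)/a_n$ positive values of $b$ are infeasible. By Lemma \ref{lemma_transfer}, the total number of infeasible values is
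\[
\overline{IG}({\ve c},{\ve a})-\frac{a_n-1}{2}=\bar\mu(\Lambda({\ve a},{\ve c}))\,\sigma-\frac{\|{\ve a}\|_1-1}{2}\,.
\]
This gives the bound. The pairs in Lemma \ref{lemma_approx} have this form, so the constant is optimal.

\section{Proof of Corollary \ref{coro_covering}}

Let $\Lambda$ be a lattice of determinant one. For ${\ve w}\in\R^d$ write $w_n=-(w_1+\cdots+w_d)$. The simplex $Q=\{{\ve w}:w_j\ge-1,\ 1\le j\le n\}$ is a translate of $nS$ with centroid ${\ve 0}$. It is the union of the simplices
\[
Q_i=\{{\ve w}\in Q:w_i\le w_j\text{ for all }j\}\,,\qquad1\le i\le n\,.
\]
Each $Q_i$ is the convex hull of ${\ve 0}$ and one facet of $Q$, and has volume $n^{d-1}/d!$. Hence a linear map of determinant $\pm1$ takes $Q_i$ to $n^{1-1/d}S$. It follows that
\[
h_i({\ve x})=\min\{r\ge0:{\ve x}\in\Lambda+rQ_i\}
\]
has mean at least $n^{1/d-1}\bar\rho_d$. We can therefore fix ${\ve x}$ with
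\[
H:=h_1({\ve x})+\cdots+h_n({\ve x})\ge n^{1/d}\bar\rho_d\,.
\]

Let ${\ve w}\in{\ve x}-\Lambda$, and let $w_i$ be the least of $w_1,\ldots,w_n$. Then $w_i\le0$ and ${\ve w}\in(-w_i)Q_i$, so $w_i\le-h_i({\ve x})$. Thus ${\ve x}-\Lambda$ misses the set
\[
\{{\ve w}:w_j>-h_j({\ve x}),\ 1\le j\le n\}\,,
\]
which is the interior of a translate of $HS$. Consequently $\Lambda+rS\ne\R^d$ for every $r<H$, and so $\rho_d\ge n^{1/d}\bar\rho_d$. Finally, (\ref{mean_lower}) gives
\[
\frac{\rho_d^d}{d!}\ge n\,\Gamma(1+1/d)^d\left(1-O(d^{-1}\log^2d)\right)\ge e^{-\gamma}d-O(\log^2d)\,.
\]

\end{document}
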